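# Velocity Times Score: The Dimension-Free Minimax Error of Learned Schrödinger Bridges

Claude

*Autonomous unpublished manuscript*

## Abstract

Samplers for pretrained Schrödinger bridges, such as BridgeTwist, combine a learned velocity with a learned score. Given the source, either exact field determines the bridge, so one might hope to drop one field or to repair it with the other. We show that this is impossible for guarantees that are uniform over the dimension and the target. Consider bridges with a standard Gaussian source and Lipschitz fields, learned with time-integrated $L_2$ errors $\varepsilon_v$ and $\varepsilon_s$. The smallest worst-case Kullback–Leibler error of any sampler is exactly $\varepsilon_v\varepsilon_s$. The upper bound is known and uses a constant noise level. The lower bound is new and allows unlimited computation. The velocity–score endpoint predictor is also exactly minimax under a time-weighted loss. Our examples translate the target of a high-dimensional bridge with many length scales. For translations of Gaussian bridges whose covariance eigenvalues lie within a factor $\kappa$ of the reference variance, we show that the velocity change controls the score change up to a factor of order $\sqrt{\log\kappa}$, and that this order is sharp.

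## 1 Introduction

A Schrödinger bridge (SB) generative model carries a source $q_0$ to a target $q_1$ along the diffusion closest to a Brownian reference [2, 3]. BridgeTwist, by Li, Qu and Liu [1], reuses such a model for conditional sampling. It reads two learned fields, the probability-flow velocity and the score. Together they predict the endpoint and allow the noise schedule to be chosen at inference time. The error bound of [1] is relative to the learned model, and its authors list the remaining learning error and the extra score head as limitations. We ask how far these two limitations can be removed.

On the positive side, Albergo, Boffi and Vanden-Eijnden [4] bound the Kullback–Leibler (KL) error of a stochastic sampler in terms of the two regression errors. At the best constant noise level, this argument gives their product $\varepsilon_v\varepsilon_s$. Related bounds have been used to tune noise schedules [5, 6], and their slack has been studied for diffusion models [7].

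The negative results we know concern a particular sampler or a limited budget. The probability-flow sampler can fail in total variation (TV) under a small $L_2$ error [8], and diffusion sampling from inexact scores obeys polynomial query lower bounds [9–11]. Neither rules out a better use of the same fields (Table 1).

**Table 1.** Sampling from inexact fields.

| Model class | Result | Applies to |
|---|---|---|
| Stochastic interpolant [4] | KL at most $\varepsilon_v\varepsilon_s$ | one stochastic sampler |
| Diffusion [8] | no TV guarantee from $L_2$ error alone | the probability-flow sampler |
| Diffusion [9–11] | query lower bounds | samplers with a limited budget |
| Schrödinger bridge (this work) | worst-case KL at least $\varepsilon_v\varepsilon_s$ | every sampler |

There are reasons to expect an SB to allow something better. Its two fields are tied by the Schrödinger equations. Moreover, if we translate the target of a Gaussian SB with commuting covariances and diffusion scale $\sigma$, the score changes by at most $2/\sigma^2$ times as much as the velocity. In these examples, an accurate velocity makes the score head redundant.

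We show that this comparison fails without commutativity. Our bridge concentrates near a hyperplane whose normal turns through many coordinates, one for each time scale. A translation of the target can then push mass slowly across the hyperplane while its other effects on the velocity nearly cancel. Accumulating an effect over geometric scales is familiar from counterexamples in operator theory [12]. To obtain a standard Gaussian source, we repeat the hyperplane periodically, borrowing the "parallel pancakes" distributions of [13, 14].

**Our contributions.**

- **Exact minimax error.** Uniformly over dimensions and over SBs with a standard Gaussian source and Lipschitz fields, the optimal KL error is $\varepsilon_v\varepsilon_s$. The endpoint predictor of [1] is optimal for a time-weighted loss (Theorem 2).
- **Neither channel is redundant.** In the same class, two bridges can share an arbitrarily accurate velocity, or score, and have almost disjoint targets (Corollary 1).
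- **A sharp Gaussian law.** For translations of Gaussian bridges, relying on the velocity alone costs a factor of order $\sqrt{\log\kappa}$ in the worst case, where $\kappa$ measures the range of covariance scales (Theorem 1).

## 2 Background

**Notation.** For a path law $P$ with marginals $p_t$ and a field $f$, write
$$\|f\|_P^2=\int_0^1\mathbb E_P|f_t(X_t)|^2\,dt .$$
A field is *regular* if it is continuous on $[0,1]\times\mathbb R^d$ and Lipschitz in $x$, uniformly in $t$. No bound on the Lipschitz constant is imposed. For a matrix $A$, we abbreviate $A+uI$ to $A+u$.

### 2.1 Schrödinger bridges and their two fields

An SB with diffusion scale $\sigma>0$ is a mixture of Brownian bridges over the entropic optimal coupling of $q_0$ and $q_1$. We use two standard facts. First, a probability density
$$\varphi_0(z)\,e^{z^\top x/\sigma^2}\,\varphi_1(x)\tag{1}$$
is the optimal coupling of its own marginals if it has finite second moments and $\log\varphi_0,\log\varphi_1$ are integrable under it [15]. Second, nondegenerate Gaussian marginals have a Gaussian optimal coupling of this form [16].

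Let $v$ be the probability-flow velocity and $s_t=\nabla\log p_t$ the score. We call the bridge regular if both fields are. Proposition 1 and Corollary 1 of [1] state that
$$b:=v+\tfrac{\sigma^2}{2}s=\frac{\mathbb E[X_1\mid X_t=x]-x}{1-t},\qquad \bar b:=v-\tfrac{\sigma^2}{2}s=\frac{x-\mathbb E[X_0\mid X_t=x]}{t}.\tag{2}$$

For $m\in\mathbb R^d$, let $P^m$ be the law of $X_t+tm$. Its coupling again has the form (1), so $P^m$ is the SB from $q_0$ to the translated target $q_1^m$. Its fields are
$$v^m_t(x)=m+v_t(x-tm),\qquad s^m_t(x)=s_t(x-tm).\tag{3}$$

### 2.2 Sampling with learned fields

A pair $(\hat v,\hat s)$ of regular fields is *$(\varepsilon_v,\varepsilon_s)$-accurate* for $P$ if $\|\hat v-v\|_P\le\varepsilon_v$ and $\|\hat s-s\|_P\le\varepsilon_s$. Given a continuous schedule $g>0$, the usual sampler is
$$d\hat X_t=\big(\hat v_t+\tfrac12g(t)^2\hat s_t\big)(\hat X_t)\,dt+g(t)\,dW_t,\qquad \hat X_0\sim q_0.\tag{4}$$
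We record the bound of [4] in our notation.

**Lemma 1.** *Let $P$ be regular, let $(\hat v,\hat s)$ be $(\varepsilon_v,\varepsilon_s)$-accurate with $\varepsilon_v,\varepsilon_s>0$, and let $g^2\equiv2\varepsilon_v/\varepsilon_s$. Then the marginals of (4) satisfy $\mathrm{KL}(p_t\|\hat p_t)\le\varepsilon_v\varepsilon_s$ for every $t\in[0,1]$.*

## 3 Construction and lower bounds

Section 3.1 studies translations of Gaussian bridges. Section 3.2 transfers the resulting example to a standard Gaussian source, and Section 3.3 deduces the minimax errors. All proofs are in Appendix A.

### 3.1 Translating a Gaussian bridge

Dividing paths by $\sigma$ reduces the diffusion scale to one. It divides velocity errors by $\sigma$ and multiplies score errors by $\sigma$. For $\sigma=1$, every centered nondegenerate Gaussian bridge has a coupling proportional to
$$\exp\big(-\tfrac12z^\top B^{-1}z+z^\top x-\tfrac12x^\top Ax\big),\qquad A\succ B\succ0.\tag{5}$$
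Its marginal precisions are $\Sigma_0^{-1}=B^{-1}-A^{-1}$ and $\Sigma_1^{-1}=A-B$.

We use the time variable $u=t/(1-t)$ and write $\|\cdot\|$ for the norm of $L_2((0,\infty),du)$. For $A\succeq B\succ0$, define
$$R_A(u)=A(A+u)^{-1},\qquad V=\tfrac12(R_A+R_B)m,\qquad S=(R_A-R_B)m .$$

**Lemma 2.** *For the bridge (5), $v^m-v=(1+u)V$ and $s^m-s=(1+u)S$. Hence*
$$\|v^m-v\|_P=\|V\|,\qquad\|s^m-s\|_P=\|S\|,\qquad \mathrm{KL}(q_1^m\|q_1)=\tfrac12m^\top(A-B)m=\langle V,S\rangle .$$

Lemma 1 is therefore nearly tight when $V\approx\theta S$ for some $\theta>0$. If $A$ and $B$ commute, then $\|S\|\le2\|V\|$, which excludes every $\theta<1/2$. The next lemma reaches all positive $\theta$.

**Lemma 3.** *Fix $\theta_*\ge1$. There are $\lambda_0,C>0$, depending only on $\theta_*$, with the following property. Let $0<\theta\le\theta_*$, $0<\lambda\le\lambda_0$ and $n\ge1$, and set*
$$B=\mathrm{diag}(e,e^2,\dots,e^n),\qquad Z^2=\lambda\sum_{j=1}^ne^{2\theta\lambda j}.$$
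*Then there are $\nu,m\in\mathbb R^n$ and a function $E$ with $\|E\|=1$ such that, for $A=B+\nu\nu^\top$,*
$$\|V-\theta ZE\|\le C\lambda Z,\qquad\|S-ZE\|\le C\lambda Z+\sqrt{\lambda n},\qquad\nu^\top m=e^{\theta\lambda n}-1 .$$
*Moreover, $|m|\le CZ$ and $|\nu|^2\le Cne^n$.*

This construction uses many coordinates and widely separated scales. Among Gaussian translations, both are necessary.

**Theorem 1.** *There are universal constants $c,C>0$ such that the following hold.*

*(a) Let $P$ be the SB between centered Gaussians on $\mathbb R^d$ whose covariance eigenvalues lie in $[\sigma^2/\kappa,\sigma^2\kappa]$, where $\kappa\ge e$. Put $\Lambda=\min\{\log\kappa,\ d\log(ed)\}$. For every $m$,*
$$\sigma^2\|s^m-s\|_P\le C\sqrt\Lambda\,\|v^m-v\|_P,\qquad\sigma^2\,\mathrm{KL}(q_1^m\|q_1)\le C\sqrt\Lambda\,\|v^m-v\|_P^2 .$$

*(b) For every large $d$, there is such a bridge with $\kappa=e^{3d}$, and an $m\ne0$, for which*
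$$\sigma^2\,\mathrm{KL}(q_1^m\|q_1)\ge c\sqrt d\,\|v^m-v\|_P^2 .$$

By Lemma 2 and Cauchy–Schwarz, part (b) shows that both inequalities in (a) have the optimal order in $\kappa$. Their order in $d$ is optimal up to $\sqrt{\log d}$.

### 3.2 A hard pair with a standard Gaussian source

An isotropic source covariance commutes with every target covariance, so we must leave the Gaussian class.

**Proposition 1.** *Let $\sigma,a_v,a_s>0$ and $0<\eta<1$. There are a dimension $d$, a regular SB $P$ with source $\mathcal N(0,I_d)$, and a vector $m$ such that $P^\pm:=P^{\pm m}$ have the following properties.*

1. *There is a function $f:[0,1]\to\mathbb R^d$ with $\int_0^1|f|^2=1$ and $\int_\eta^1|f|^2\le\eta^2$ such that*
$$\|v^\pm-v\mp a_vf\|_{P^\pm}\le\eta,\qquad\|s^\pm-s\mp a_sf\|_{P^\pm}\le\eta .$$
2. *There is a real statistic $T$ such that, under $P^\pm$, the law of $T(X_1)$ is within TV distance $\eta$ of $\mathcal N(\pm\sqrt{2a_va_s},1)$.*

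The changes in the two fields are thus almost parallel, and their sizes can be prescribed independently.

**Corollary 1.** *Let $w$ be a bounded measurable weight with $w(t)\to0$ as $t\to0$; the choice $w\equiv0$ is allowed. For every $\epsilon>0$, there are regular SBs $P^\pm$ in some dimension, with a standard Gaussian source, and one regular pair $(\hat v,\hat s)$ such that*
$$\|\hat v-v^\pm\|_{P^\pm}\le\epsilon,\qquad\|w(\hat s-s^\pm)\|_{P^\pm}\le\epsilon,\qquad\mathrm{TV}(q_1^+,q_1^-)\ge1-\epsilon .$$
*The same holds with the roles of velocity and score exchanged.*

Any sampler given these fields has TV error at least $(1-\epsilon)/2$ on one of the two targets.

*Remark 1 (Training losses).* The corollary covers score and flow matching [3] with the noise-prediction weight $w(t)\propto\sqrt{t(1-t)}$. A small population regression error for that objective gives no guarantee that is uniform over dimensions and targets, whatever the sampler. The displacement head of [1] instead regresses $v+(1-2t)\sigma^2s/2$, which equals the forward drift at $t=0$. The corollary does not apply to that parameterization.

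### 3.3 Minimax sampling and endpoint prediction

A *sampler* is any map from $(\hat v,\hat s)$ to a law $\hat q$. A *predictor* is any map from $(\hat v,\hat s)$ to a measurable field $\hat\mu$, which estimates $\mu_t(x)=\mathbb E[X_1\mid X_t=x]$. Both may use $d,\sigma,\varepsilon_v,\varepsilon_s$, the values of the fields everywhere, and unlimited computation.

**Theorem 2.** *Fix $\sigma,\varepsilon_v,\varepsilon_s>0$. Let the suprema range over all dimensions $d$, all regular SBs $P$ with source $\mathcal N(0,I_d)$, and all $(\varepsilon_v,\varepsilon_s)$-accurate pairs. Then*
$$\inf_{\text{samplers}}\ \sup\ \mathrm{KL}(q_1\|\hat q)=\varepsilon_v\varepsilon_s,\qquad\inf_{\text{predictors}}\ \sup\ \Big\|\frac{\hat\mu-\mu}{1-t}\Big\|_P=\varepsilon_v+\frac{\sigma^2}{2}\varepsilon_s .$$
*The first value is attained by (4) with $g^2\equiv2\varepsilon_v/\varepsilon_s$. The second is attained by the predictor $x+(1-t)(\hat v+\sigma^2\hat s/2)$ of [1].*

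In the lower bounds, $(\hat v,\hat s)$ are the exact fields of another SB with the same source. Enforcing the Schrödinger equations on the learned fields therefore cannot help.

*Remark 2 (Conditional sampling).* Suppose an observation is generated from $q_1$ through a known likelihood. By the chain rule, the average KL divergence from the true posterior to the posterior under $\hat q$ is at most $\mathrm{KL}(q_1\|\hat q)$. Exact conditioning of the constant-noise model thus has average error at most $\varepsilon_v\varepsilon_s$. No method improves this uniformly over likelihoods, since constant likelihoods are included.

*Remark 3 (The bridge-shaped schedule).* For any continuous $g>0$, the worst-case KL error of (4) is at least
$$\frac{(\varepsilon_v+g(1)^2\varepsilon_s/2)^2}{2g(1)^2},$$
already in dimension one. For the schedule $g(t)=c_g\sigma\sqrt{t(1-t)+\delta_g}$ of [1], this exceeds $\varepsilon_v^2/(2c_g^2\sigma^2\delta_g)$. This statement concerns learning error in continuous time. It says nothing about the importance weights, which that schedule was designed to stabilize.

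## 4 Discussion

The ablations of [1] show that two particular single-channel predictors perform poorly. Theorem 2 and Corollary 1 give a worst-case counterpart that covers every method. Uniformly over dimensions and targets, the SB structure allows no improvement on the generic product bound, and an accurate velocity cannot compensate for a missing score.

**Limitations and future work.** First, the lower bounds take a supremum over the dimension, and our examples have very large scale ratios and Lipschitz constants. Second, Theorem 1(a) shows that the price of dropping the score grows slowly, but only for translations of Gaussian bridges. We do not know whether a polylogarithmic bound holds for general targets of polynomial diameter. Third, we treat learning error as adversarial, and we do not study discretization or the statistical cost of training.

## Appendix A Proofs

### A.1 Proofs of Lemmas 1 and 2

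*Proof of Lemma 1.* With exact regular fields, (4) has marginals $p_t$ [1, Proposition 2]. Girsanov's theorem and data processing give
$$\mathrm{KL}(p_t\|\hat p_t)\le\tfrac12\big\|g^{-1}(\hat v-v)+\tfrac g2(\hat s-s)\big\|_P^2\le\tfrac12\big(\varepsilon_v/g+g\varepsilon_s/2\big)^2=\varepsilon_v\varepsilon_s.\qquad\square$$

*Proof of Lemma 2.* Multiply (1), with $\sigma=1$, by the Brownian bridge density of $X_t$. The cross term between the endpoints cancels. Given $X_t=x$, the endpoints $X_1$ and $X_0$ are therefore independent, with densities proportional to
$$\varphi_1(x_1)\,e^{(1+u)x^\top x_1-u|x_1|^2/2}\qquad\text{and}\qquad\varphi_0(z)\,e^{x^\top z/t-|z|^2/(2u)}.\tag{6}$$
For the coupling (5), Eq. (2) gives
$$b_t(x)=(1+u)(A+u)^{-1}(I-A)x,\qquad\bar b_t(x)=(1+u)(B+u)^{-1}(I-B)x .$$
Since $t(1+u)=u$, Eq. (3) yields $b^m-b=(1+u)R_Am$ and $\bar b^m-\bar b=(1+u)R_Bm$. This proves the field identities. The norm identities follow from $dt=du/(1+u)^2$.

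Finally, $\partial_u(uR_A)=R_A^2$, so
$$\partial_u\big(u\,m^\top S\big)=|R_Am|^2-|R_Bm|^2=2V^\top S.\tag{7}$$
Integrating over $(0,\infty)$ gives $m^\top(A-B)m=2\langle V,S\rangle$. The left side is $m^\top\Sigma_1^{-1}m=2\,\mathrm{KL}(q_1^m\|q_1)$. $\square$

### A.2 Proof of Lemma 3

Throughout, $O(\cdot)$ depends only on $\theta_*$, and $\lambda$ is small.

**Step 1: choose $\nu$.** We prescribe interlacing spectra for $A$ and $B$, using the classical residue formula for a rank-one update. Expand
$$D(u):=\prod_{k=1}^n\frac{u+e^{k+\lambda}}{u+e^k}=1+\sum_{j=1}^n\frac{\nu_j^2}{u+e^j},\qquad \nu_j^2=e^j(e^\lambda-1)\prod_{k\ne j}\frac{e^{k+\lambda}-e^j}{e^k-e^j}.$$
A factor with $k>j$ equals $e^\lambda(1+O(\lambda e^{j-k}))$, and one with $k<j$ equals $1+O(\lambda e^{k-j})$. Thus the residues are positive. Taking $\nu_j>0$, we have $D(u)=1+\nu^\top(B+u)^{-1}\nu$ and
$$\nu_j^2=\lambda e^je^{\lambda(n-j)}(1+O(\lambda)).\tag{8}$$
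In particular, $|\nu|^2\le Cne^n$.

**Step 2: choose $m$.** For $c\in[\frac12-\theta_*,\frac12]$, put
$$F_c(u)=\prod_{k=1}^n\frac{1+ue^{-k-c\lambda}}{1+ue^{-k-\lambda}},\qquad F=e^{-\lambda n/2}\big(F_{1/2-\theta}-F_{1/2}\big),\qquad m_j=-\nu_je^{-j}F(-e^j).$$
We have $F(0)=0$, and the zeros of $D$ cancel the poles of $F$. Hence $D(u)F(u)/u$ has at most simple poles, located at the points $-e^j$, with residues $\nu_jm_j$. It vanishes at infinity, so
$$u\,\nu^\top(B+u)^{-1}m=D(u)F(u).$$
Letting $u\to\infty$ gives $\nu^\top m=F(\infty)=e^{\theta\lambda n}-1$.

The Sherman–Morrison formula gives
$$(R_A-R_B)m=\frac{u\,\nu^\top(B+u)^{-1}m}{D(u)}\,(B+u)^{-1}\nu ,\tag{9}$$
so $S=F(u)(B+u)^{-1}\nu$. Let $\phi_j(u)=e^{j/2}(e^j+u)^{-1}\mathbf e_j$, where $\mathbf e_j$ is the $j$th basis vector. These functions are orthonormal. Since $V=R_Bm+S/2$,
$$S=\sum_j\nu_je^{-j/2}F(u)\,\phi_j,\qquad V=\sum_j\nu_je^{-j/2}\big(\tfrac12F(u)-F(-e^j)\big)\phi_j.\tag{10}$$

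**Step 3: estimate $F_c$.** For $u=e^{j+\ell}$ with $1\le j\le n$,
$$\log F_c(u)=\int_{c\lambda}^{\lambda}\sum_{k=1}^n\frac{dr}{1+e^{k+r-j-\ell}}=(1-c)\lambda j+O\big(\lambda(1+|\ell|)\big).$$
Under the probability measure $|\phi_j|^2du$, the variable $\ell$ has density $e^\ell/(1+e^\ell)^2\le e^{-|\ell|}$. Therefore
$$\big\|(F_c-e^{(1-c)\lambda j})\phi_j\big\|=O(\lambda)\,e^{(1-c)\lambda j}.\tag{11}$$

At $u=-e^j$, the factor of $F_c$ with $k=j$ is $(1-e^{-c\lambda})/(1-e^{-\lambda})=c+O(\lambda)$. A factor with $k<j$ is $e^{(1-c)\lambda}(1+O(\lambda e^{k-j}))$, and one with $k>j$ is $1+O(\lambda e^{j-k})$. Thus
$$F_c(-e^j)=(c+O(\lambda))\,e^{(1-c)\lambda j}.\tag{12}$$

**Step 4: combine the estimates.** Insert (8), (11) and (12) into (10). Up to errors of norm $O(\lambda^{3/2}e^{\theta\lambda j})$, the $j$th terms of $S$ and $V$ are
$$\sqrt\lambda\,(e^{\theta\lambda j}-1)\phi_j\qquad\text{and}\qquad\sqrt\lambda\,\theta e^{\theta\lambda j}\phi_j .$$
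The errors lie in different coordinates, so their sum has norm $O(\lambda Z)$. The two stated bounds follow with $E=Z^{-1}\sqrt\lambda\sum_je^{\theta\lambda j}\phi_j$.

Finally, $\int_0^\infty R_B^2\,du=B$ and $\lambda n\le Z^2$, so $|m|^2\le m^\top Bm=\|V-S/2\|^2=O(Z^2)$. $\square$

### A.3 Proof of Theorem 1

By scaling, take $\sigma=1$. Write $G=(R_A+R_B)/2$ and $\Delta=R_A-R_B$. Both matrices lie between $0$ and $I$, and $V=Gm$, $S=\Delta m$.

**Step 1: bound two moments of $\Delta$.** Equation (7) gives, for every $u$,
$$u\,m^\top\Delta m\le2\|V\|\|S\|.\tag{13}$$
From $\partial_u(uR_A)=R_A^2$ we also get $\partial_u(uV)=GV+\frac14\Delta S$ and $\partial_u(uS)=GS+\Delta V$. Hence
$$\partial_u(uV^\top S)=\tfrac14S^\top\Delta S+V^\top\Delta V+V^\top(2G-I)S .$$
The function $uV^\top S$ vanishes at $0$ and at $\infty$. Integrating and dropping the nonnegative middle term gives
$$\int_0^\infty m^\top\Delta^3m\,du\le4\|V\|\|S\|.\tag{14}$$

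**Step 2: interpolate.** For $0<\vartheta\le1/2$, let $\ell(u)$ be the largest eigenvalue of $\Delta(u)$ not exceeding $\vartheta$, or zero if there is none. Then $\Delta^2\preceq\vartheta^{-1}\Delta^3+\ell\Delta$. Since $\|S\|^2=\int m^\top\Delta^2m\,du$, Eqs. (13) and (14) imply
$$\|S\|\le\Big(\frac4\vartheta+2\int_0^\infty\ell(u)\frac{du}u\Big)\|V\|.\tag{15}$$

**Step 3: bound the integral using $\kappa$.** The matrices $A^{-1}$ and $B$ are conditional covariances of the endpoints, so both are at most $\kappa I$. Thus $A=B+\Sigma_1^{-1}\preceq2\kappa I$ and $B^{-1}=A^{-1}+\Sigma_0^{-1}\preceq2\kappa I$. Since $\Delta\preceq R_A$ and $\Delta\preceq I-R_B$,
$$\ell(u)\le\min\{\vartheta,\,2\kappa/u,\,2\kappa u\},\qquad\int_0^\infty\ell(u)\frac{du}u\le2\vartheta\log\frac{2e\kappa}\vartheta .$$

**Step 4: bound the integral using $d$.** Let $\alpha_i$ and $\beta_i$ be the ordered eigenvalues of $R_A$ and $R_B$. The Hoffman–Wielandt inequality gives $\operatorname{tr}\Delta^2\ge\sum_i(\alpha_i-\beta_i)^2$. Hence
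$$\operatorname{tr}(\Delta-\Delta^2)\le\sum_i(\alpha_i-\beta_i)(1-\alpha_i+\beta_i)\le\sum_i\big[\alpha_i(1-\alpha_i)+\beta_i(1-\beta_i)\big]\le\sum_y\min\Big\{\frac uy,\frac yu\Big\},$$
where $y$ runs over the $2d$ eigenvalues of $A$ and $B$. Also $\ell\le2\ell(1-\ell)\le2\operatorname{tr}(\Delta-\Delta^2)$. Therefore
$$\ell(u)\le\sum_y\min\{\vartheta,2u/y,2y/u\},\qquad \int_0^\infty\ell(u)\frac{du}u\le4d\vartheta\log\frac{2e}\vartheta .$$

Take $\vartheta=1/(2\sqrt\Lambda)$ in (15), and use Step 3 or Step 4 according to which term defines $\Lambda$. This gives $\|S\|\le C\sqrt\Lambda\|V\|$. Part (a) follows from Lemma 2.

**Step 5: prove the lower bound.** Apply Lemma 3 with $n=d$, $\theta_*=1$ and $\theta=\lambda=n^{-1/2}$. Then $Z\le en^{1/4}$, so
$$\nu^\top m=e-1,\qquad\|V\|\le Cn^{-1/4},\qquad|m|\le Cn^{1/4}.$$
Replace $A$ by $A+I/n$, so that (5) is a probability density. This changes $R_A(u)$ by at most $u/(n(1+u)^2)$ in operator norm. It therefore changes $V$ by at most $|m|/n$ in $L_2$, and $\|V\|^2\le Cn^{-1/2}$ still holds. The KL divergence is at least $(e-1)^2/2$.

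Finally,
$$I/n\preceq\Sigma_1^{-1}\preceq Cne^nI,\qquad B^{-1}-(B+I/n)^{-1}\preceq\Sigma_0^{-1}\preceq I .$$
Thus $\kappa=e^{3n}$ is admissible for large $n$. $\square$

### A.4 Proofs of Proposition 1 and Corollary 1

By scaling, it suffices to treat diffusion scale one and source $\mathcal N(0,\gamma^{-1}I)$, for arbitrary $\gamma,a_v,a_s>0$. We choose four parameters $n,\delta,M,\zeta$, in this order. Each choice makes the corresponding errors as small as desired.

**Step 1: align the two fields.** Apply Lemma 3 with $\theta=a_v/a_s$ and $\lambda=n^{-1/2}$, and multiply $m$ by $a_s/Z$. As $n\to\infty$, we have $Z^2\sim e^{2\theta\lambda n}/(2\theta)$. Hence
$$\|V-a_vE\|\to0,\qquad\|S-a_sE\|\to0,\qquad\nu^\top m\to\sqrt{2a_va_s}.\tag{16}$$
Fix $n$ large.

**Step 2: move the construction to early times.** Replace $(B,\nu,m,E(u))$ by
$$\big(\delta B,\ \sqrt\delta\,\nu,\ m/\sqrt\delta,\ \delta^{-1/2}E(u/\delta)\big).$$
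Since $R_{\delta B}(u)=R_B(u/\delta)$, and likewise for $A$, the quantities in (16) do not change. As $\delta\to0$, the mass of $|E|^2$ concentrates on $u\le\eta$.

For the rescaled matrix, put $B^\circ=(B^{-1}+\gamma)^{-1}$. Then
$$\|(R_{B^\circ}-R_B)m\|\to0\qquad(\delta\to0).\tag{17}$$
Indeed, in the original variables this compares $(B^{-1}+\gamma\delta)^{-1}$ with $B$, and dominated convergence applies. Fix $\delta$ small. Constants below may depend on $B,\nu,m,\gamma$, but depend on $M$ only where indicated, and never on $\zeta$.

**Step 3: define the bridge.** Add one coordinate. For $0<\zeta<1$, set
$$\tilde B=\mathrm{diag}(\zeta^3,B),\quad\tilde\nu=(\zeta,\nu),\quad\tilde m=(0,m),\quad\tilde A=\tilde B+\tilde\nu\tilde\nu^\top,\quad\tilde B^\circ=(\tilde B^{-1}+\gamma)^{-1}.$$
The translation in the proposition will be $\tilde m$. Now let $D(u)=1+\tilde\nu^\top(\tilde B+u)^{-1}\tilde\nu$, so that $D(0)\ge1/\zeta$.

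The Gaussian density of variance $D$, periodized with period $M$, is
$$\Theta_D(r)=\sum_{j\in\mathbb Z}\frac{e^{-(r-jM)^2/(2D)}}{\sqrt{2\pi D}}=\frac1M\sum_{k\in\mathbb Z}e^{-2\pi^2k^2D/M^2}\cos\frac{2\pi kr}M.\tag{18}$$
Put $\psi_D=(\log\Theta_D)'$ and $h(z)=-\log\big(M\Theta_{D(0)}(\tilde\nu^\top\tilde B^{-1}z)\big)$. Since $|\tilde B^{-1}\tilde\nu|=O(\zeta^{-2})$, the Fourier series gives, for fixed $M$,
$$\sup|h|+\sup|\nabla h|\le C_M\,\zeta^{-2}e^{-2\pi^2/(\zeta M^2)}\to0\qquad(\zeta\to0).\tag{19}$$

Let $P^G$ be the Gaussian bridge (5) with $(A,B)$ replaced by $(\tilde B,\tilde B^\circ)$. Its source is $\mathcal N(0,\gamma^{-1}I)$. Define $P$ by
$$\frac{dP}{dP^G}=M\,\Theta_1(\tilde\nu^\top X_1)\,e^{h(X_0)}.$$
By (6) and Gaussian convolution,
$$\mathbb E_{P^G}[\Theta_1(\tilde\nu^\top X_1)\mid X_t=x]=\Theta_{D(u)}(r_t(x)),\qquad r_t(x)=(1+u)\,\tilde\nu^\top(\tilde B+u)^{-1}x.\tag{20}$$
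At $t=0$, this shows that $P$ is a probability law with exactly the same source as $P^G$. Its coupling has the form (1), so $P$ is an SB.

Equations (2) and (6), with Gaussian integration by parts, give
$$b_t(x)=(1+u)(\tilde B+u)^{-1}\big[(I-\tilde B)x+\tilde\nu\,\psi_{D(u)}(r_t(x))\big],\tag{21}$$
$$\bar b_t(x)=(1+u)(\tilde B^\circ+u)^{-1}\big[(I-\tilde B^\circ)x-\tilde B^\circ\,\mathbb E_P[\nabla h(X_0)\mid X_t=x]\big].\tag{22}$$
The matrix coefficients extend continuously to $t\in[0,1]$. The conditional expectation in (22) is a ratio of Gaussian averages of $\nabla e^h$ and $e^h$. Since $h$ and $\psi_{D(u)}$ are bounded together with their derivatives, $P$ is regular.

**Step 4: compute the effect of the translation.** By (3), (19) and (22),
$$\sup_{t,x}\big|\bar b^\pm-\bar b\mp(1+u)(0,R_{B^\circ}m)\big|\to0\qquad(\zeta\to0).\tag{23}$$

For the forward drift, put
$$J_D(r)=r+D\psi_D(r),\qquad\rho(u)=u\,\nu^\top(B+u)^{-1}m .$$
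Here $J_D(r)$ is the mean of the lattice point $jM$ under weights proportional to $e^{-(r-jM)^2/(2D)}$. It is increasing in $r$ and satisfies $J_D(r+M)=J_D(r)+M$.

A sample from $p_t^\pm$ is $X_t\pm t\tilde m$, with $X_t\sim p_t$. Write $r=r_t(X_t)$ and $D=D(u)$. At this sample, (3), (21) and the identity (9) for the enlarged matrices give
$$\frac{b^\pm-b}{1+u}=\pm R_{\tilde A}\tilde m-\frac{(\tilde B+u)^{-1}\tilde\nu}{D}\big[J_D(r\pm\rho)-J_D(r)\big].\tag{24}$$
As $\zeta\to0$, we have $R_{\tilde A}\tilde m\to(0,R_Am)$ in $L_2(du)$, with domination by $C\min\{1,1/u\}$. Moreover,
$$\int_0^\infty\frac{|(\tilde B+u)^{-1}\tilde\nu|^2}{D(u)^2}\,du=\int_0^\infty\frac{-D'(u)}{D(u)^2}\,du\le1 .$$
It therefore suffices to make $\mathbb E_P|J_D(r\pm\rho)-J_D(r)|^2$ small uniformly in $u$.

**Step 5: bound the remainder.** First let $u\le\zeta$, so that $|\rho|\le C\zeta$. By (18), $|J_D'|\le C_M$ for all $D\ge1$. The expectation is thus at most $C_M\zeta^2$.

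Next let $u>\zeta$. Then $1\le D\le2+\nu^\top B^{-1}\nu$ and $|\rho|\le|\nu||m|$. Take $M$ large, with $M\ge12|\nu||m|$. Monotonicity gives $|J_D(r\pm\rho)-J_D(r)|\le M$ for every $r$.

If $r$ is within $M/4$ of $M\mathbb Z$, then $r$ and $r\pm\rho$ are within $M/3$ of one lattice point $jM$. At both arguments, the relative weight of any other point $j'M$ is at most $e^{-|j'-j|M^2/(6D)}$. The difference is then at most $CMe^{-cM^2}$.

If $r$ is farther than $M/4$ from the lattice, then $\Theta_D(r)\le Ce^{-cM^2}$. For small $\zeta$ we have $e^h\le2$, so (20) bounds the $P$-probability of this event by $CMe^{-cM^2}$.

The expectation is therefore at most $CM^3e^{-cM^2}+C_M\zeta^2$ for every $u$. Choose $M$ large and then $\zeta$ small. Since $v=(b+\bar b)/2$ and $s=b-\bar b$, Eqs. (16), (17), (23) and (24) prove property 1 with $f(t)=(1+u)(0,E(u))$.

**Step 6: distinguish the targets.** Let $T(x)$ be the representative of $\tilde\nu^\top x$ modulo $M$ in $[-M/2,M/2)$. Under $P^G$, the variable $\tilde\nu^\top X_1$ is centered Gaussian with variance at least $\tilde\nu^\top\tilde B^{-1}\tilde\nu\ge1/\zeta$. By (18), its density modulo $M$ converges uniformly to $1/M$ as $\zeta\to0$.

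By (19), the density of $T(X_1)$ under $P^\pm$ therefore converges uniformly to $\Theta_1(\cdot\mp\nu^\top m)$ on $[-M/2,M/2)$. As $M\to\infty$, this law converges in TV to $\mathcal N(\pm\nu^\top m,1)$. Together with (16), this proves property 2. $\square$

*Proof of Corollary 1.* Take $a_v=\epsilon/2$. Choose $a_s$ so large that the two normal laws in Proposition 1 have TV distance at least $1-\epsilon/2$. Let $(\hat v,\hat s)=(v,s)$. The velocity errors are at most $a_v+\eta$, and
$$\|w(\hat s-s^\pm)\|_{P^\pm}\le a_s\sup_{0<t\le\eta}|w(t)|+(1+a_s)\,\eta\sup|w| .$$
The targets have TV distance at least $1-\epsilon/2-2\eta$. Choose $\eta$ small. Exchanging $a_v$ and $a_s$ proves the last claim. $\square$

### A.5 Proof of Theorem 2

The upper bounds follow from Lemma 1 and from the triangle inequality in (2).

**Step 1: form a product family.** Fix $k\ge1$, and apply Proposition 1 with
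$$a_v=\varepsilon_v/\sqrt{k+1},\qquad a_s=\varepsilon_s/\sqrt{k+1}.$$
For $\omega\in\{\pm1\}^k$, let $P^\omega=P^{\omega_1}\otimes\cdots\otimes P^{\omega_k}$. By (1), it is a regular SB with a standard Gaussian source.

Let $(\hat v,\hat s)$ be the fields of $P^{\otimes k}$. For small $\eta$, we have $k(a_v+\eta)^2\le\varepsilon_v^2$ and $k(a_s+\eta)^2\le\varepsilon_s^2$. This one pair is then accurate for every $P^\omega$. Draw $\omega$ uniformly.

**Step 2: bound the sampling error.** The output $\hat q$ does not depend on $\omega$. Writing $I(\cdot\,;\cdot)$ for mutual information and $X_1^{(1)}$ for the first block of $X_1$,
$$\mathbb E_\omega\mathrm{KL}(q_1^\omega\|\hat q)\ge I(\omega;X_1)\ge k\,I\big(\omega_1;T(X_1^{(1)})\big).$$
Put $\tau^2=2a_va_s$, and let $\xi$ be standard normal. Mutual information with a binary input is continuous in TV. As $\eta\to0$, the right side therefore converges to
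$$k\,I(\omega_1;\tau\omega_1+\xi)=k\big[\tau^2-\mathbb E\log\cosh(\tau^2+\tau\xi)\big]\ge\tfrac k2(\tau^2-\tau^4),$$
where we used $\log\cosh x\le x^2/2$. The last expression tends to $\varepsilon_v\varepsilon_s$ as $k\to\infty$.

**Step 3: bound the prediction error.** Put $\hat b=(\hat\mu-x)/(1-t)$ and $a=a_v+\sigma^2a_s/2$. Let $b^0$ be the forward drift of $P^{\otimes k}$. By property 1,
$$\|b^\omega-b^0-a(\omega_1f,\dots,\omega_kf)\|_{P^\omega}\le(1+\sigma^2/2)\sqrt k\,\eta.\tag{25}$$

The Bayes squared error for estimating one sign from $X_t$ is
$$\int\frac{2p_t^+p_t^-}{p_t^++p_t^-}\ge1-\mathrm{TV}(p_t^+,p_t^-).$$
Apply Lemma 1 to $P^\pm$, using the fields of $P$ as the learned fields. This gives $\mathrm{KL}(p_t^\pm\|p_t)\le\varepsilon_v\varepsilon_s/k$. By Pinsker's inequality, $\mathrm{TV}(p_t^+,p_t^-)\le\sqrt{2\varepsilon_v\varepsilon_s/k}$.

Since $\hat b-b^0$ does not depend on $\omega$, it follows that
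$$\mathbb E_\omega\|\hat b-b^0-a(\omega_1f,\dots,\omega_kf)\|_{P^\omega}^2\ge ka^2\Big(1-\sqrt{2\varepsilon_v\varepsilon_s/k}\Big).$$
Combine this with (25), let $\eta\to0$, and then let $k\to\infty$. Since $ka^2\to(\varepsilon_v+\sigma^2\varepsilon_s/2)^2$, the claim follows. $\square$

### A.6 Proof of Remark 3

Take $q_0=\mathcal N(0,1)$ and $q_1=\mathcal N(0,\zeta)$, with $0<\zeta<1$. The variance $\Sigma_t$ of $X_t$ satisfies
$$\sqrt{\Sigma_t}\le1-t+t\sqrt\zeta+\sigma\sqrt{t(1-t)},$$
so $\Sigma_t\le C_\sigma(1-t+\zeta)$. The fields are $v_t(x)=\dot\Sigma_tx/(2\Sigma_t)$ and $s_t(x)=-x/\Sigma_t$.

Let $\hat v=v+\varepsilon_vf$ and $\hat s=s+\varepsilon_sf$, where $f$ is a continuous function of $t$ with $\int_0^1f^2=1$. Put $H(t)=\exp(-\int_t^1g(r)^2\Sigma_r^{-1}dr)$. Solving the linear equation (4) shows that $\hat X_1$ is Gaussian with variance $\zeta$, and that
$$\mathrm{KL}(q_1\|\hat p_1)=\frac12\Big(\int_0^1\sqrt{H(t)/\Sigma_t}\,\big(\varepsilon_v+g(t)^2\varepsilon_s/2\big)f(t)\,dt\Big)^2 .$$
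By Cauchy–Schwarz, the maximum over $f$ is
$$\int_0^1\frac{(\varepsilon_v+g(t)^2\varepsilon_s/2)^2}{2g(t)^2}\,dH(t).$$
As $\zeta\to0$, we have $H(t)\to0$ for each $t<1$, while $H(1)=1$. Thus $dH$ converges weakly to the point mass at $1$, which proves the remark. $\square$
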